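# A Dichotomy for Multicategory Large-Margin Classification under Label Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Soft classifiers work through class probabilities, while hard classifiers aim directly at the decision boundary. Their merits depend on the values that the conditional probability vector can take. In this paper we determine for which sets of values the Bayes error can be approached efficiently by any statistical query method. A noise model assigns a polytope of probability vectors to each region of a linear large-margin partition. Within its polytope, the probability vector may depend on the input arbitrarily. We prove that a geometric criterion divides all such models into two groups. In the first group, one soft classifier with no tuning parameters approaches the Bayes error in quasi-polynomial time, without knowing the model. In the second group, every statistical query algorithm has cost exponential in a power of the inverse margin and accuracy. When each class has its own region and is the unique most likely label there, the criterion says that the affine hull of no polytope meets another polytope. We also show that the quasi-polynomial bound cannot be made polynomial.

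**Keywords:** hard classification; label noise; large-margin; soft classification; statistical query

## 1. Introduction

Wahba (2002) distinguished soft classifiers, which estimate class probabilities and predict the most likely label, from hard classifiers, which estimate only the boundary. Zhang and Liu (2013) connected the two groups through their Multicategory Large-margin Unified Machines (MLUMs). In their experiments, smooth probability functions favored soft classifiers and step functions favored hard ones. Outliers with random labels favored an intermediate classifier, an effect that had not been seen with two classes.

These findings lead to two questions that go beyond any one family of losses. Suppose that the decision regions are simple, but the probability function may be too irregular to estimate. Which restrictions on its values make accurate classification feasible? When it is feasible, must one bypass the probabilities to achieve it?

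Earlier work treats particular kinds of noise one at a time. We consider all models in which the probability vector is confined to a polytope on each region of a linear large-margin partition. No assumption is made on the input distribution beyond boundedness and the margin condition. We introduce a geometric property of the polytopes, called *resolvability*, and prove the following for margin $\gamma$ and excess risk $\varepsilon$.

- On every resolvable model, one soft classifier succeeds in time quasi-polynomial in $1/\gamma$ and $1/\varepsilon$. Its sample size does not depend on the dimension.
- On every other model, all statistical query algorithms, soft or hard, have cost exponential in a power of $1/\gamma$ when $\varepsilon=\gamma$.
- For some resolvable models, the complexity at $\varepsilon=\gamma$ is $\exp\{\Theta(\log^2(1/\gamma))\}$, with the lower bound holding for statistical queries.

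Thus, up to quasi-polynomial cost, nothing is gained by bypassing the probabilities or by knowing the noise model. The criterion also separates multicategory from binary classification. With two classes, the only nontrivial resolvable models are step functions. With three or more, they include many forms of adversarial noise, among them outliers with random labels. To our knowledge, no classification of this kind was available before.

Section 2 reviews earlier work and introduces the models and the classifier. Section 3 gives the criterion and the risk bound, and Section 4 gives the lower bounds. Section 5 presents examples and Section 6 contains some discussion. All proofs are in the appendix.

## 2. Methodology

Let $(X,Y)$ be a random pair with $X$ in the unit ball of $\mathbb R^d$ and $Y\in\{1,\dots,k\}$. The vector $P(x)$ of conditional class probabilities lies in the simplex $\Delta_k$, whose vertices are $e_1,\dots,e_k$. For $w\in\mathbb R^k$, put
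$$\rho(y,w)=\max_j w_j-w_y ,$$
and call $y$ a *mode* of $w$ if $\rho(y,w)=0$. The excess risk of a classifier $h$ over the Bayes error is $E\rho(h(X),P(X))$. Norms are Euclidean unless marked otherwise.

### 2.1 Background on Binary Classification

A linear classifier can be learned in polynomial time when labels are flipped at a constant rate (Blum et al., 1998). Under Massart noise the rate depends on $x$ and is at most $\eta<1/2$. Error $\eta+\varepsilon$ is then attainable in polynomial time (Diakonikolas et al., 2019), but this can be far above the Bayes error.

Building on Feldman (2011), Chen et al. (2020) proved a superpolynomial statistical query lower bound for approaching the Bayes error. Diakonikolas and Kane (2022) and Nasser and Tiegel (2022) ruled out even rough approximations. Diakonikolas et al. (2022) obtained such a result for classifiers with small weights.

### 2.2 Existing Multicategory Results

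If the noise is given by a known invertible confusion matrix, the loss can be corrected for it (Patrini et al., 2017). Without a margin assumption, Diakonikolas et al. (2025a) proved a superpolynomial lower bound for a singular matrix with three classes.

Ghosh et al. (2017) studied noise whose rate depends on $x$ but whose errors are spread evenly over the wrong labels. They showed that certain symmetric losses keep their minimizers under this noise, but gave no guarantee for finding those minimizers. Recent efficient methods for adversarial noise make assumptions on the input distribution (Adhikari and Zeng, 2026; Diakonikolas et al., 2026).

### 2.3 Noise Models and a Soft Classifier

**Definition 1 (Noise model).** A noise model is a list $\mathcal Q=(Q_1,\dots,Q_m)$ of nonempty convex polytopes in $\Delta_k$. For $0<\gamma\le1$, a distribution belongs to $\mathcal D(\mathcal Q,\gamma)$ if there are scores $f_r(x)=\langle\beta_r,x\rangle+b_r$, with $\|\beta_r\|+|b_r|\le1$, such that almost surely
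$$P(X)\in Q_r\quad\text{whenever}\quad f_r(X)>\max_l f_l(X)-\gamma. \tag{1}$$

For disjoint polytopes, (1) imposes the usual multicategory margin. In general, a point may lie near a boundary if its probability vector is permitted on both sides. The number $m$ of regions need not equal $k$. Throughout, the model is fixed, and $c$ and $C$ denote positive constants that depend only on it.

Our classifier depends only on $k$ and an i.i.d. sample $(X_i,Y_i)_{i\le n}$. Set $D=\lceil\log n\rceil$ and
$$K(x,x')=\frac1{D+1}\sum_{j=0}^D\langle x,x'\rangle^j .$$
Partition $[0,1]^k$ into cubes of side $1/\lceil n^{1/(4k)}\rceil$, and call their nonempty intersections with $\Delta_k$ *cells*. Write $v\sim v'$ if $v$ and $v'$ lie in the same cell, and let $\Pi$ be the projection onto $\Delta_k$.

**Step 1.** Start from $p_1(x)=(1/k,\dots,1/k)$.

**Step 2.** For $i=1,\dots,n$, define
$$p_{i+1}(x)=\Pi\Big[p_i(x)+n^{-1/2}K(x,X_i)\,I\{p_i(x)\sim p_i(X_i)\}\,\big(e_{Y_i}-p_i(X_i)\big)\Big].$$

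**Step 3.** Draw $i$ uniformly from $\{1,\dots,n\}$, and let $\hat h_n(x)$ be any mode of $p_i(x)$.

Training takes $O(n^2)$ kernel evaluations and prediction takes $O(n)$. The procedure is a stochastic kernel form of multicalibration (Hébert-Johnson et al., 2018; see also Vovk, 2007, and Gopalan et al., 2022). What is new is its guarantee.

## 3. Statistical Properties

We first describe the criterion and then bound the excess risk of $\hat h_n$.

### 3.1 Resolvability

Write $Q=Q_1\cup\dots\cup Q_m$. The faces of a polytope include the empty set and the polytope itself.

**Definition 2 (Resolvable model).** A linear subspace $L\subseteq\mathbb R^k$ is a *flat* if $L\cap Q_r$ is a face of $Q_r$ for every $r$. Let $L(v)$ be the smallest flat containing $v$. The model is *resolvable* if, for every $v\in Q$, the vectors in $L(v)\cap Q$ have a common mode.

The smallest flat exists because $\mathbb R^k$ is a flat and intersections of flats are flats.

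To interpret the definition, suppose that the labels appear to follow $v$ everywhere. Nature can move the probability vector in both directions within the smallest face containing $v$. Such movements can conceal a thin region whose probability vector lies in the span of that face. The thin region has its own freedom of movement, so it can conceal a thinner one. The next lemma shows that this process generates $L(v)$.

**Lemma 1.** *Let $v\in Q$. There are points $w_i\in Q_{r_i}$, $1\le i\le\ell\le k$, with $w_1=v$ and the following properties. If $V_i$ is the linear span of the smallest face of $Q_{r_i}$ containing $w_i$, then*
$$w_i\in V_1+\dots+V_{i-1}\quad(i\ge2),\qquad L(v)=V_1+\dots+V_\ell .$$
*If the model is resolvable, every mode of $v$ is a mode of every vector in $L(v)\cap Q$.*

Call a model *separated* if two conditions hold. First, all vectors in $Q_r$ have the same unique mode $y_r$. Second, $\operatorname{aff}(Q_r)\cap Q_l=\emptyset$ whenever $Q_r\ne Q_l$, where aff denotes the affine hull.

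**Proposition 2.** *Separated models are resolvable. If $m=k$ and $j$ is the unique mode of every vector in $Q_j$, then the model is resolvable if and only if*
$$\operatorname{aff}(Q_i)\cap Q_j=\emptyset\quad\text{for all } i\ne j. \tag{2}$$

### 3.2 Excess Risk

Put $\Lambda=\log(e/\gamma)$ and let $0<\varepsilon\le1$.

**Theorem 3.** *Suppose that $\mathcal Q$ is resolvable. In every dimension and for every distribution in $\mathcal D(\mathcal Q,\gamma)$, the expected excess risk of $\hat h_n$ is at most $\varepsilon$ whenever*
$$n\ge\exp\{C\Lambda^{2k}\log(e/\varepsilon)\}.$$
*If $\mathcal Q$ is separated, $n\ge\varepsilon^{-C}\exp(C\Lambda^2)$ suffices.*

The theorem does not say that $p_i(x)$ is close to $P(x)$, which may be an arbitrary function within each polytope. The classifier only makes the residual $P-p_i$ nearly orthogonal to low-degree polynomials on each level set of $p_i$. Resolvability forces such an estimate to have the correct mode.

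## 4. Computational Limits

A statistical query algorithm (Kearns, 1998) adaptively chooses functions $\phi(x,y)\in[-1,1]$ and receives $E\phi(X,Y)$ up to an arbitrary error of at most $\tau$. If it makes at most $N$ queries, we call $N/\tau^2$ its *cost*. The algorithm may be randomized, may know $\mathcal Q$, and may output any classifier. This framework covers gradient methods for soft and hard losses, convex or not, when the gradients are known to within the tolerance.

**Theorem 4.** *Suppose that $\mathcal Q$ is not resolvable. For every sufficiently large integer $J$, set $\gamma=\varepsilon=J^{-(2k+5)}$ and $d=J^5$. Every statistical query algorithm with expected excess risk at most $\varepsilon$ on all of $\mathcal D(\mathcal Q,\gamma)$ has cost at least $2^J$.*

Theorems 3 and 4 together give the dichotomy. The next result shows that the dependence on $\gamma$ in the bound for separated models cannot be improved in general.

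**Theorem 5.** *Let $k=2$ and consider the separated model*
$$Q_1=Q_2=\{(1,0)\},\qquad Q_3=\{(\tfrac13,\tfrac23)\},\qquad Q_4=\{(\tfrac23,\tfrac13)\}.$$
*For arbitrarily small $\gamma$ and some $d\le\gamma^{-2}$, every statistical query algorithm with expected excess risk at most $\gamma$ on all of $\mathcal D(\mathcal Q,\gamma)$ has cost at least $\exp(c\Lambda^2)$.*

**Remark 1.** If each $Q_r$ has a common mode, a Bayes rule is a function of $\arg\max_r f_r(x)$. Empirical risk minimization then needs only polynomially many observations in $d/\varepsilon$. For these models, the obstacle in Theorem 4 is purely computational.

**Remark 2.** The dichotomy holds within the statistical query framework. Step 2 can use estimates of the means $g_{i,B}$ in Lemma 6 below, accurate to $n^{-1/2}$ in total norm. This changes only the constant in that lemma and costs $n^{O(1)}(d+1)^{O(\log n)}$.

## 5. Examples

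**Example 1 (Two classes).** If some $Q_r$ is a segment of positive length, a point in its relative interior generates the flat $\mathbb R^2$. Hence a binary model is resolvable exactly when all its polytopes are points, or when one label is a mode throughout $Q$.

**Example 2 (Step functions).** For any $k$, a model consisting of points is resolvable. This covers every confusion matrix, even one that is unknown and singular. The margin condition distinguishes this setting from that of Diakonikolas et al. (2025a).

**Example 3 (Outliers with random labels).** Start with data that a linear rule classifies with margin $\gamma$. Add any proportion of outliers, anywhere in the ball, with uniformly random labels. Outliers with random labels also appear in Examples 5 and 6 of Zhang and Liu (2013). Here $Q_j$ is the segment from $e_j$ to $u=(1/k,\dots,1/k)$. For $k\ge3$, the span of $Q_j$ meets every other segment only at its endpoint $u$, so it is a flat with common mode $j$. By Example 1, the model is therefore resolvable exactly when $k\ge3$.

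**Example 4 (Rate and destination of errors).** Fix $0<\eta<1/2$. The model $Q_j=\{w\in\Delta_k:w_j=1-\eta\}$ lets an adversary decide, at each $x$, where the errors go. It satisfies (2). The Massart model $Q_j=\{w\in\Delta_k:w_j\ge1-\eta\}$ also lets the adversary lower the error rate. It violates (2) for every $k$.

**Example 5 (Several sources of noise).** Let $R$ be the convex hull of $s$ linearly independent label distributions, and take
$$Q_j=\{(1-\pi)e_j+\pi w:\ w\in R,\ 0\le\pi\le\eta\},\qquad 0<\eta<1/2 .$$
Condition (2) says that $e_j\notin\operatorname{span}(\{e_i\}\cup R)$ for $i\ne j$. For sources in general position, the model is resolvable exactly when $k\ge s+2$.

**Example 6 (Affine hulls do not always suffice).** Let $k=3$. Let $Q_1$ and $Q_2$ be segments with unique mode 1 that cross at an interior point. Let $Q_3$ be a point with unique mode 2 on neither of their lines. No affine hull meets a polytope with a different mode. Nevertheless the crossing point generates $\mathbb R^3$, so the model is not resolvable.

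## 6. Discussion

The feasibility of large-margin classification under polyhedral noise is decided by the way the polytopes lie in the simplex. Whenever the problem is feasible in the sense above, a calibrated soft classifier solves it.

The results have several limits. The constants depend on the model, including $k$ and $m$, and we do not claim that the exponent $2k$ in Theorem 3 is optimal. The lower bounds concern statistical query algorithms and accuracies that shrink with the margin. The theorems do not rank MLUM losses in finite samples.

We also do not determine which resolvable models admit polynomial time. Such a refinement would have to cover $Q_1=Q_2=\{e_1\}$, $Q_3=\{e_2\}$, which is the problem of learning an intersection of two halfspaces with a margin (Klivans and Servedio, 2008).

## Appendix A. Proofs of Lemma 1 and Proposition 2

For $w\in Q_r$, let $F_r(w)$ be the smallest face of $Q_r$ containing $w$. The point $w$ lies in its relative interior. A subspace $L$ is a flat if and only if $F_r(w)\subseteq L$ for all $r$ and all $w\in L\cap Q_r$. Necessity is immediate. For sufficiency, take $w$ in the relative interior of $L\cap Q_r$. Then $L\cap Q_r\subseteq F_r(w)\subseteq L\cap Q_r$.

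**Proof of Lemma 1.** Start with $w_1=v$ and any $r_1$ such that $v\in Q_{r_1}$. If $V_1+\dots+V_{i-1}$ is not a flat, it contains a point $w_i\in Q_{r_i}$ whose face $F_{r_i}(w_i)$ it does not contain. Adding $V_i$ increases the dimension, so the process ends at a flat after $\ell\le k$ steps. By induction, every flat containing $v$ contains each $V_i$. The final sum is therefore $L(v)$.

Now let $y$ be a common mode of $L(v)\cap Q$ and let $y'$ be a mode of $v$. The functional $a(w)=w_y-w_{y'}$ is nonnegative on each face $F_{r_i}(w_i)$, and $a(w_1)=0$. If $a(w_i)=0$, then $a$ vanishes on this face, because $w_i$ is in its relative interior. It then vanishes on $V_i$. Induction gives $a=0$ on $L(v)$, so $y'$ is also a common mode. ∎

**Proof of Proposition 2.** Within $\Delta_k$, the linear span and the affine hull of $Q_r$ coincide. In a separated model, $\operatorname{span}(Q_r)$ is thus a flat that meets $Q$ only in $Q_r$. It contains $L(v)$ for every $v\in Q_r$, which proves resolvability. Under the hypothesis of the second statement, (2) makes the model separated. If (2) fails for $i$ and $j$, choose $v$ in the relative interior of $Q_i$. Then $L(v)$ contains $Q_i$ and meets $Q_j$, so there is no common mode. ∎

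## Appendix B. Proof of Theorem 3

We need three lemmas. Let $\Phi(x)=(D+1)^{-1/2}(x^{\otimes j})_{0\le j\le D}$ be the feature map of $K$. It satisfies $\|\Phi(x)\|\le1$.

**Lemma 6.** *For each cell $B$, define*
$$g_{i,B}=E_X\big[I\{p_i(X)\in B\}\,(P(X)-p_i(X))\otimes\Phi(X)\big].$$
*Then $\frac1n\sum_{i=1}^nE\sum_B\|g_{i,B}\|^2\le2n^{-1/2}$.*

**Proof.** Let $\Psi_i=E_X\|p_i(X)-P(X)\|^2$, so that $\Psi_1\le1$. Write the increment in Step 2, before projection, as $n^{-1/2}U_i(x)$. Then $\|U_i(x)\|^2\le2$. Projection does not increase the distance to $P(x)\in\Delta_k$, so
$$\Psi_{i+1}\le\Psi_i-2n^{-1/2}E_X\langle P(X)-p_i(X),U_i(X)\rangle+2/n .$$
Given the first $i-1$ observations, the expectation of the inner product over $X$ and $(X_i,Y_i)$ is $\sum_B\|g_{i,B}\|^2$. Summing over $i$ gives $2n^{-1/2}\sum_iE\sum_B\|g_{i,B}\|^2\le3$. ∎

Say that a polynomial has *weight* at most $M$ if it can be written as $\sum_j\langle T_j,x^{\otimes j}\rangle$ with $\sum_j\|T_j\|\le M$. Weight is subadditive and submultiplicative, and it bounds the polynomial on the unit ball. If the degree is at most $D$, the polynomial equals $\langle\theta,\Phi(x)\rangle$ for some $\theta$ with $\|\theta\|\le\sqrt{D+1}\,M$.

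The next lemma uses the rational approximation of Newman (1964) and the clearing of denominators of Beigel et al. (1995). Klivans and Servedio (2008) and Beygelzimer et al. (2019) applied these ideas to noise-free margin problems.

**Lemma 7.** *There is a constant $C_0$, depending only on $m$, with the following property. For scores as in Definition 1 and $0<\kappa\le1$, there are nonnegative polynomials $S_1,\dots,S_m$ of weight at most $M(\kappa)=(e/\kappa)^{C_0\Lambda^2}$ and degree at most $\log M(\kappa)$ such that, if $\|x\|\le1$ and $r$ maximizes $f_r(x)$, then*
$$S_r(x)\ge1,\qquad S_l(x)\le\frac{\kappa}{2m}S_r(x)\quad\text{whenever } f_l(x)\le f_r(x)-\gamma .$$

**Proof.** Put $\nu=\lceil\log_9(m2^m/\kappa)\rceil$ and $I_0=\lfloor\log_2(2/\gamma)\rfloor$. Define
$$G(t)=\prod_{i=0}^{I_0}\Big(1+\frac{t}{2^i\gamma}\Big)^{2\nu},\qquad \bar G(t)=G(t)+G(-t).$$
For $t\ge0$, we have $G(t)\ge\max\{1,G(-t)\}$. For $\gamma\le t\le2$, one of the ratios $t/(2^i\gamma)$ lies in $[1,2]$, and hence $G(-t)\le9^{-\nu}G(t)$. Set
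$$\Gamma=\prod_{i<j}\bar G(f_i-f_j),\qquad S_r=\Gamma\prod_{l\ne r}\frac{G(f_r-f_l)}{\bar G(f_r-f_l)} .$$
The denominators cancel, so $S_r$ is a nonnegative polynomial.

If $r$ is a maximizer, every factor left after cancellation is at least one, so $S_r\ge1$. Each displayed ratio is then at least $1/2$, so $S_r\ge2^{1-m}\Gamma$. If $f_l\le f_r-\gamma$, then $S_l\le9^{-\nu}\Gamma$. This proves the inequalities. The degree is at most $D_0=m^2\nu(I_0+1)$, and the weight is at most $2^{m^2}(3/\gamma)^{D_0}$. ∎

A *$\kappa$-certificate* at $v\in\Delta_k$, for $0<\kappa\le1$, is a list $\varphi_1,\dots,\varphi_m\in\mathbb R^k$ with $\|\varphi_r\|\le1$ and $\langle\varphi_r,v\rangle=0$, such that for all $r$ and $w\in Q_r$,
$$\langle\varphi_r,w\rangle\ge\kappa\,|\langle\varphi_l,w\rangle|\quad\text{for all } l, \tag{3}$$
$$\langle\varphi_r,w\rangle\ge\kappa\,\rho(y,w)\quad\text{for all } y \text{ with } \rho(y,v)<\kappa . \tag{4}$$
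It remains a certificate when $\kappa$ is decreased. Define the increasing function
$$\delta(\kappa)=\frac{\varepsilon\kappa}{8mM(\kappa)} .$$

**Lemma 8.** *If the model is resolvable, there is $\kappa_0>0$ with*
$$\log(1/\delta(\kappa_0))\le C\Lambda^{2k}\log(e/\varepsilon)$$
*such that every $v\in\Delta_k$ is within $\delta(\kappa)$ of a point that has a $\kappa$-certificate, for some $\kappa\ge\kappa_0$. If the model is separated, $\kappa_0$ can be chosen to depend only on the model.*

**Proof.** *Every point has a certificate.* Fix $v$ and let $L=L(v)$. If $v\notin Q$, then $L=\operatorname{span}(v)$ and $L\cap Q$ is empty. Together with Lemma 1, this shows that in all cases each mode of $v$ is a mode of each vector in $L\cap Q$.

Since $L\cap Q_r$ is a face, the convex hull of the vertices of $Q_r$ outside $L$ is disjoint from $L$. Hence some unit vector $\varphi_r\perp L$ has positive inner product with all these vertices. Take $\varphi_r=0$ if there are none.

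Choose $\kappa$ below every positive value of $\rho(y,v)$, so that (4) concerns only modes of $v$. At a vertex in $L$, both sides of (3) and (4) vanish. At the other vertices, the left sides are positive, so the inequalities hold for small $\kappa$. The left sides are linear in $w$ and the right sides are convex. The inequalities therefore hold on all of $Q_r$.

*A quantitative bound.* Let $\kappa^*(v)>0$ be the supremum of the values of $\kappa$ for which $v$ has a certificate. By the Tarski–Seidenberg theorem, $\kappa^*$ is semialgebraic. We use two standard facts (Bochnak et al., 1998, Chapter 2).

- A semialgebraic function on a nonempty compact semialgebraic set $Z$ is continuous outside a closed semialgebraic subset of smaller dimension.
- If $f$ is continuous and semialgebraic on $Z$, and $g$ is continuous and semialgebraic on $\{f\ne0\}$, then $f^ag$ is bounded for some positive integer $a$. This is a form of the Łojasiewicz inequality (their Proposition 2.6.4).

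The first fact gives compact semialgebraic sets $\Delta_k=Z_0\supseteq Z_1\supseteq\dots\supseteq Z_k=\emptyset$ such that the restriction of $\kappa^*$ to each $Z_i\setminus Z_{i+1}$ is continuous. Apply the second fact to $g=1/\kappa^*$ and $f=\min\{1,\operatorname{dist}(\cdot,Z_{i+1})\}$, where the distance to the empty set is infinite. We obtain $c\le1$ and $a\ge1$, depending only on the model, such that each $v\in Z_i\setminus Z_{i+1}$ has a certificate with
$$\kappa=c\min\{1,\operatorname{dist}(v,Z_{i+1})\}^a .$$

Set $\delta_k=1$. For $i=k-1,\dots,0$, set $\kappa_i=c(\delta_{i+1}/2)^a$ and $\delta_i=\delta(\kappa_i)$. Then $\delta_i\le\delta_{i+1}/2$ and $\kappa_i\ge\kappa_0$. Given $v$, take the largest $i$ with $\operatorname{dist}(v,Z_i)\le\delta_i$, and let $v'$ be a nearest point of $Z_i$. By maximality of $i$, we have $\operatorname{dist}(v',Z_{i+1})\ge\delta_{i+1}/2$. Hence $v'$ has a $\kappa_i$-certificate. Finally,
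$$\log(e/\delta_i)\le C\Lambda^2\log(e/\delta_{i+1})+\log(1/\varepsilon),$$
and $k$ iterations give the stated bound.

*Separated models.* Choose $\zeta\in(0,1]$ below every distance $\operatorname{dist}(\operatorname{aff}Q_r,Q_l)$ with $Q_r\ne Q_l$, and below every $\rho(y,w)$ with $w\in Q_r$ and $y\ne y_r$. We give each $v$ a $\kappa_0$-certificate with $\kappa_0=\zeta/\{4(1+\sqrt k)\}$. For vectors $n_r$ of norm at most one, put
$$\varphi_r=\frac{n_r-\langle n_r,v\rangle(1,\dots,1)}{1+\sqrt k}.$$
Then $\|\varphi_r\|\le1$, and $(1+\sqrt k)\langle\varphi_r,w\rangle=\langle n_r,w-v\rangle$ on $\Delta_k$. The last quantity is at most $\sqrt2$ in absolute value, and $\rho\le1$. Thus (3) and (4) hold on $Q_r$ whenever $\langle n_r,w-v\rangle\ge\zeta/4$ there.

If $\operatorname{dist}(v,Q)\ge\zeta/4$, this is achieved by letting each $n_r$ be the unit vector from $v$ toward the nearest point of $Q_r$.

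Otherwise $b=\operatorname{dist}(v,Q_r)<\zeta/4$ for some $r$. Make the same choice for this polytope and its copies, with $n_r=0$ if $b=0$. Then $\langle n_r,w-v\rangle\ge b$ on $Q_r$. For $Q_l\ne Q_r$, let $n_l$ be the unit direction of a shortest segment from $\operatorname{aff}Q_r$ to $Q_l$. Then $\langle n_l,w-v\rangle$ is at least $\zeta-b$ on $Q_l$, and at most $b$ in absolute value on $Q_r$. This gives (3) and (4) on $Q_l$, and (3) on $Q_r$. For $y\ne y_r$ we have $\rho(y,v)\ge\zeta-\sqrt2\,b>\kappa_0$. So (4) concerns only $y_r$, and its right side vanishes on $Q_r$. ∎

**Proof of Theorem 3.** Put $\delta_0=\delta(\kappa_0)\le1/8$, and assume $n\ge\delta_0^{-C}$ for a sufficiently large $C$. Every cell then has diameter at most $\delta_0$, and $D\ge\log M(\kappa_0)$.

Fix a cell $B$. Lemma 8 gives $\kappa\ge\kappa_0$ and a point $v'$ with a $\kappa$-certificate, such that $B$ lies within $2\delta(\kappa)$ of $v'$. Using Lemma 7 with this $\kappa$, define
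$$H_B(x)=\frac2\kappa\sum_{l=1}^mS_l(x)\varphi_l .$$

Consider an $x$ that satisfies (1) and has $p_i(x)\in B$. Let $r$ maximize $f_r(x)$, and write $w=P(x)$. If $f_l(x)>f_r(x)-\gamma$, then $w\in Q_l$, so $\langle\varphi_l,w\rangle\ge0$. For every other $l$, Lemma 7 and (3) give
$$S_l(x)\,|\langle\varphi_l,w\rangle|\le S_r(x)\langle\varphi_r,w\rangle/(2m).$$
Since $S_r(x)\ge1$, it follows that $\langle H_B(x),w\rangle\ge\langle\varphi_r,w\rangle/\kappa$.

Any mode $\hat y$ of $p_i(x)$ satisfies $\rho(\hat y,v')\le2\sqrt2\,\delta(\kappa)<\kappa$. By (4), therefore, $\rho(\hat y,w)\le\langle H_B(x),w\rangle$. Moreover $H_B(x)\perp v'$ and
$$\|H_B(x)\|\le 2mM(\kappa)/\kappa=\varepsilon/(4\delta(\kappa)),$$
so $|\langle H_B(x),p_i(x)\rangle|\le\varepsilon/2$. We conclude that
$$\rho(\hat y,P(x))\le\langle H_B(x),P(x)-p_i(x)\rangle+\varepsilon/2 .$$

The function $H_B$ is linear in $\Phi(x)$, with coefficient norm at most $\varepsilon\sqrt{D+1}/(4\delta_0)$. Integrating and summing over the cells, we find that the excess risk at iteration $i$ is at most
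$$\frac\varepsilon2+\frac{\varepsilon\sqrt{D+1}}{4\delta_0}\sum_B\|g_{i,B}\| .$$
There are at most $2^kn^{1/4}$ cells. By Lemma 6 and the Cauchy–Schwarz inequality, the last sum has expectation at most $2^{(k+1)/2}n^{-1/8}$ over the sample and the random index $i$. The expected excess risk is thus at most $\varepsilon$ for $n\ge\delta_0^{-C}$. The two choices of $\kappa_0$ in Lemma 8 give the two sample sizes. ∎

## Appendix C. Proof of Theorem 4

Let $U$ denote the uniform measure on a sign cube. Say that a function on the cube has *order at least $t$* if it is orthogonal to all polynomials of degree below $t$. Multiplying it by a function of other variables preserves this property. Write $\operatorname{cone}(Q_r)$ for the set of nonnegative multiples of vectors in $Q_r$.

The first lemma combines the orthogonality argument of Blum et al. (1994) with the set systems of Nisan and Wigderson (1994). Concealing a small region behind matching low-degree moments is an idea used by Feldman (2011) and Diakonikolas and Kane (2022).

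**Lemma 9.** *Let $v\in\Delta_k$, $1\le t\le T$, $W\ge1$ and $\alpha>0$. Suppose that for every label $y$ there is a function $A^y:\{\pm1\}^T\to\mathbb R^k$ with these properties.*

*(a) $\|A^y(\xi)\|_1\le3$ for all $\xi$, and $A^y-v$ has order at least $t$.*

*(b) There are polynomials $F_1,\dots,F_m$ of degree at most two, each with absolute coefficient sum at most $W$, such that $A^y(\xi)\in\operatorname{cone}(Q_r)$ whenever $F_r(\xi)>\max_lF_l(\xi)-1$.*

*(c) On some nonempty set $E_y$, we have $\rho(y,A^y(\xi))\ge\alpha/U(E_y)$.*

*Let $d\ge(2T^2+1)^2$ and $\gamma\le1/\{(2T^2+1)W\}$. Then every algorithm of cost at most $T^t/(32k^2)$ has expected excess risk at least $\alpha/(2k)$ for some distribution in $\mathcal D(\mathcal Q,\gamma)$ and some valid answers to its queries.*

**Proof.** Take a prime $q\in[T,2T]$, and regard $1,\dots,T$ as distinct elements of $\mathbb F_q$. Let $\omega$ range over the sign cube with coordinates indexed by $\{1,\dots,T\}\times\mathbb F_q$. For a polynomial $g$ over $\mathbb F_q$ of degree below $t$, and for $\sigma\in\{\pm1\}^T$, put $\xi_i(\omega)=\sigma_i\omega_{i,g(i)}$. Each triple $(y,g,\sigma)$ defines a distribution by
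$$\Pr(\omega,Y=j)=U(\{\omega\})\,A^y_j(\xi(\omega)),\qquad X=\frac{(1,\omega)\otimes(1,\omega)}{Tq+1}.$$
The masses are nonnegative by (b) and sum to one by (a). The vector $X$ has unit norm. The scores $F_r(\xi(\omega))/\{(Tq+1)W\}$ are linear in $X$, with coefficient norm at most one. By (b), the distribution is in $\mathcal D(\mathcal Q,\gamma)$.

Under the *null* distribution, $\omega$ is uniform and $Y$ is independent of it with law $v$. Answer each query by its null expectation if that answer is valid, and by its true expectation otherwise. Fix the random seed of the algorithm. Consider the queries it makes, and the classifier $h$ it returns, when all answers are null. Call a triple *hidden* if these answers are all valid for it.

Fix $y$ and $\sigma$. Distinct polynomials $g$ select coordinate sets with fewer than $t$ common elements. By (a), the corresponding functions $A^y(\xi(\omega))-v$ have disjoint Fourier supports. They are therefore orthogonal in $L^2(U;\mathbb R^k)$, and each has norm at most 4. A query has squared norm at most $k$ in this space. By Bessel's inequality, its null answer is invalid for at most $16k/\tau^2$ choices of $g$. The fraction of triples that are not hidden is thus at most $16kN/(\tau^2q^t)\le1/(2k)$.

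On a hidden triple the algorithm returns $h$. By (c), its excess risk is at least $\alpha\lambda$, where
$$\lambda=\frac{U\{\omega:\xi(\omega)\in E_y,\ h(X)=y\}}{U(E_y)}\in[0,1].$$
Averaging $\lambda$ over $\sigma$ gives $U\{h(X)=y\}$, and averaging again over $y$ gives $1/k$. The hidden triples therefore contribute at least $1/(2k)$ to the mean of $\lambda$. Averaging over the seed completes the proof. ∎

**Lemma 10.** *Let $z$ be half the sum of $4J$ uniform signs. There is a function $\psi(z)$ of order at least $2J$ such that $\psi(0)=1$ and $|\psi(z)|\le1-1/(2J+2)$ for $z\ne0$.*

**Proof.** Put $\psi(z)=0$ for $|z|>J$, and otherwise
$$\psi(z)=(-1)^z\,\frac{\binom{2J}{J+z}\binom{4J}{2J}}{\binom{2J}{J}\binom{4J}{2J+z}} .$$
For a polynomial $g$, the mean $E[\psi(z)g(z)]$ is proportional to a finite difference of $g$ of order $2J$. It vanishes if $\deg g<2J$. The conditional mean of a monomial in the signs, given $z$, is a polynomial in $z$ of no larger degree. This proves the order property. For $1\le|z|\le J$,
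$$|\psi(z)|=\prod_{i=1}^{|z|}\frac{(J-i+1)(2J+i)}{(J+i)(2J-i+1)} .$$
Every factor is below one, and the first equals $1-1/(2J+2)$. ∎

**Proof of Theorem 4.** Choose $v\in Q$ such that $L(v)\cap Q$ has no common mode, and take the points $w_1,\dots,w_\ell$ of Lemma 1. Given a label $y$, choose $r_{\ell+1}$ and $w_{\ell+1}\in L(v)\cap Q_{r_{\ell+1}}$ with $\rho(y,w_{\ell+1})>0$. For $2\le i\le\ell+1$, write
$$w_i=\sum_{l<i}a_{il},\qquad a_{il}\in V_l .$$
Relative to $V_l$, the point $w_l$ is interior to the cone over its smallest face. Hence there is $\theta\in(0,1]$, valid for all $y$, such that $\theta\|a_{il}\|_1\le1$ and
$$w_l+s\,a_{il}\in\operatorname{cone}(Q_{r_l})\quad\text{for } |s|\le\theta,\ i>l . \tag{5}$$

Take $\ell$ blocks of $4J$ signs, with half sums $z_1,\dots,z_\ell$, and set $z_{\ell+1}=1$. *Layer $i$* is the set on which $i$ is the first index with $z_i\ne0$. Let $\iota(l)$ be the first index after $l$ with $z_{\iota(l)}\ne0$. It depends only on the blocks after $l$. With $c_i=\theta^{i-1}/(2J+2)$, define
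$$A^y=(1-\psi(z_1))\,v+\sum_{l=1}^{\ell}\psi(z_l)\,I\{z_1=\dots=z_{l-1}=0\}\,c_{\iota(l)}\,a_{\iota(l),l}.$$
Each term of $A^y-v$ is some $\psi(z_l)$ multiplied by a function of the other blocks. So $A^y-v$ has order at least $2J$. Evaluating on the layers gives
$$A^y=\begin{cases}(1-\psi(z_1))w_1+\psi(z_1)c_{\iota(1)}a_{\iota(1),1}&\text{on layer }1,\\ c_iw_i+\psi(z_i)c_{\iota(i)}a_{\iota(i),i}&\text{on layer } i,\ 2\le i\le\ell,\\ c_{\ell+1}w_{\ell+1}&\text{on layer }\ell+1.\end{cases}$$
We have $c_{\iota(i)}\le\theta c_i$, and $1-\psi(z_1)\ge c_1$ on layer 1. By (5), $A^y\in\operatorname{cone}(Q_{r_i})$ on layer $i$. The same formulas give $\|A^y\|_1\le3$, so (a) holds.

For (b), put $b=16J^2$ and
$$F_r=\sum_{i:\,r_i=r}b^{\ell+1-i}z_i^2 .$$
On layer $i$, we have $F_{r_i}\ge b^{\ell+1-i}$. Since $z_l^2\le4J^2$, every other $F_r$ is at most half of $b^{\ell+1-i}$. The values are integers, so the gap is at least one. Thus (b) holds with $W\le CJ^{2k+2}$.

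For (c), let $E_y$ be layer $\ell+1$. Its measure is at least $(4J+1)^{-k}$, and $\rho(y,A^y)\ge c/J$ on it. We may take $\alpha=cJ^{-k-1}$.

Apply Lemma 9 with $T=4\ell J$ and $t=2J$. For large $J$, the values of $d$ and $\gamma$ in the theorem satisfy its requirements. Also $\alpha/(2k)>\varepsilon$ and $T^t/(32k^2)\ge2^J$. ∎

## Appendix D. Proof of Theorem 5

Sherstov (2013) proved that any polynomial whose sign equals the conjunction of two majorities, on disjoint sets of $R$ signs, has degree at least $c\log R$. Related lower bounds for correlational queries appear in Diakonikolas et al. (2025b). Here we must conceal the input distribution as well.

Take $R$ large and odd, and put $t=\lceil c\log R\rceil$. Consider the grid of pairs $(a,b)$ of odd integers in $[-R,R]$. By Sherstov's theorem, no polynomial of degree below $t$ is negative on the grid points with $a,b<0$ and positive on all the others. Gordan's theorem of the alternative then gives a nonzero signed measure on the grid that annihilates these polynomials. It is nonpositive where $a,b<0$ and nonnegative elsewhere.

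Now let $a$ and $b$ be the sums of two blocks of $R^2$ uniform signs. Each grid point has probability at least $c/R^2$. Let $\chi(a,b)$ be the density of the signed measure with respect to this law, scaled so that $\max|\chi|=1$. As in Lemma 10, $\chi$ has order at least $t$. Since $E\chi=0$ and $E|\chi|\ge c/R^2$, some grid point $(a_0,b_0)$ has $\chi(a_0,b_0)\le-c/(2R^2)$.

Take a third block of $4t$ signs, with $z$ and $\psi$ as in Lemma 10 for $J=t$. Put $v=(\frac23,\frac13)$. For both labels $y$, define
$$A^y=\{1-\psi(z)(1-|\chi|)\}\,v+I\{z=0\}\,\chi\cdot(\tfrac13,-\tfrac13).$$
Then $A^y-v$ has order at least $t$. If $z\ne0$, then $A^y$ is a multiple of $v$ with factor between $1/(2t+2)$ and 2. If $z=0$, then $A^y=|\chi|\,(1,0)$ when $\chi\ge0$, and $A^y=|\chi|\,(\frac13,\frac23)$ when $\chi<0$. Conditions (a) and (b) of Lemma 9 therefore hold with
$$F_1=a,\qquad F_2=b,\qquad F_3=0,\qquad F_4=2R^2z^2-1,$$
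and $W\le CR^2t^2$. Condition (c) holds with $E_1=\{z=0,\ (a,b)=(a_0,b_0)\}$, $E_2=\{z\ne0\}$ and $\alpha=c/(R^4t)$.

Here $T=2R^2+4t$. For large $R$, Lemma 9 applies with $\gamma=R^{-7}$ and $d=(2T^2+1)^2\le\gamma^{-2}$, and we have $\alpha/4>\gamma$. The required cost is at least $T^t/128\ge\exp(c\Lambda^2)$. ∎
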